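\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{The unified inner bound for the cognitive interference channel: a proof without mutual covering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2009 Rini, Tuninetti and Devroye gave an inner bound for the discrete memoryless cognitive interference channel that unified the rate regions then known. Its proof selects three codewords jointly and needs a multivariate covering estimate. We give a short, self-contained proof of the whole bound, for finite alphabets and every input distribution, in which codewords are selected one at a time. The main step is to fix a randomly erased copy of one auxiliary codeword early. The erasure probability then divides Marton's binning cost between two ordinary searches in any desired proportion. The error analysis uses only a geometric series, Markov's inequality with a union bound, and the weak law of large numbers. Two of the eleven inequalities of the bound are never used, and four sub-messages suffice instead of five.
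\end{abstract}

\section{Introduction}

In a cognitive interference channel (CIFC) two senders address two receivers over a shared medium. One sender, called cognitive, is told in advance the message of the other, called primary. The model is due to Devroye, Mitran and Tarokh \cite{DMT}, and it has the broadcast channel as a special case. Rini, Tuninetti and Devroye \cite[Thm.~1]{RTD09} combined rate-splitting, superposition and Marton's binning \cite{Marton} into one achievable region, $\mathcal R_{RTD}$, and compared it with the earlier inner bounds.

Coding theorems of this kind have been proved in three main ways:

\smallskip
\noindent $\bullet$ {\bf Joint typicality encoding.} The proof for $\mathcal R_{RTD}$ is given in \cite{RTD10}. The encoder searches three nested bins for a jointly typical triple, which exists by the second moment method of \cite{EvdM}. The related region of Cao and Chen \cite{CC} also uses that method.\\
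$\bullet$ {\bf General coding theorems.} Rini and Goldsmith \cite{RG} and Lee and Chung \cite{LC} treat general arrangements of superposition and binning. The multivariate covering argument then moves into the proof of the general theorem.\\
$\bullet$ {\bf One-shot methods.} Likelihood coders \cite{YAG} and the Poisson matching lemma \cite{LA,LL} replace covering and packing lemmas, and give short proofs of Marton's bound. We know of no published derivation of $\mathcal R_{RTD}$ by these methods.
\smallskip

We show that $\mathcal R_{RTD}$ needs no joint selection of codewords. After an explicit change of rates, and with one erased copy of an auxiliary variable, every point of the region is reached by three consecutive scans of single lists. Each scan is a sequence of independent trials, and one computation handles all decoding errors at both receivers. The proof invokes no covering, packing or typicality lemma.

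\section{Channel Model}

A discrete memoryless CIFC is a transition law $p_{Y_1,Y_2|X_1,X_2}$ on finite alphabets, used $n$ times independently. The messages $W_1\in\mathcal M_1$ and $W_2\in\mathcal M_2$ are independent and uniform. The cognitive input $X_1^n$ is a function of $(W_1,W_2)$, the primary input $X_2^n$ is a function of $W_2$, and receiver $j$ estimates $W_j$ from $Y_j^n$. We call $(R_1,R_2)$ achievable if some sequence of codes has vanishing average error probability and $\liminf_n\frac1n\log|\mathcal M_j|\ge R_j$ for $j=1,2$. The achievable pairs form a closed set, the capacity region.

Logarithms are binary. Lower-case arguments of $p$ are words of length $n$, and $p(\cdot|\cdot)$ is the product of the corresponding single-letter conditional pmfs. A pmf conditioned on a letter of probability zero is chosen arbitrarily.

\section{A successive scheme for the unified achievable rate region}
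\label{sec:scheme}

We keep the superposition structure of \cite{RTD09} and add three known devices.

\smallskip
\noindent $\bullet$ {\bf Splitting a variable.} As in rate-splitting multiple access \cite{GRUW}, revealing a variable in two stages lets a successive scheme reach points between the corners of a region.\\
$\bullet$ {\bf Rejection sampling.} Von Neumann's method \cite{vN} picks a word of prescribed law from a shared random list; see also \cite{HJMR}. Sampling a prescribed law in place of covering is the approach to Gel'fand--Pinsker coding taken in \cite{LE}.\\
$\bullet$ {\bf Non-unique decoding.} A receiver may use a codeword without identifying it \cite{NE}. We treat $U_{2pb}$ this way and give it no message of its own, a choice also made in \cite{JMGC}.

\begin{thm}[Region $\mathcal R_{RTD}$ of \cite{RTD09}]
\label{thm:main}
Fix any pmf $p_{U_{1c},U_{2c},U_{1pb},U_{2pb},X_1,X_2}\,p_{Y_1,Y_2|X_1,X_2}$ on finite alphabets. The pair
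\[
R_1=R_{1c}+R_{1pb},\qquad R_2=R_{2c}+R_{2pa}+R_{2pb}
\]
is achievable whenever these five rates and $R'_{1c},R'_{1pb},R'_{2pb}$ are nonnegative and satisfy
\begin{subequations}
\label{eq:region}
\begin{align}
R'_{1c}&\ge I(U_{1c};X_2|U_{2c}),\label{ra}\\
R'_{1c}+R'_{1pb}&\ge I(U_{1pb},U_{1c};X_2|U_{2c}),\label{rb}\\
R'_{1c}+R'_{1pb}+R'_{2pb}&\ge I(U_{1pb},U_{1c};X_2|U_{2c})+I(U_{2pb};U_{1pb}|U_{1c},U_{2c},X_2),\label{rc}\\
R_{2c}+R_{2pa}+R_{1c}+R'_{1c}+R_{2pb}+R'_{2pb}&\le I(Y_2;U_{2pb},U_{1c},X_2,U_{2c})+I(U_{1c};X_2|U_{2c}),\label{rd}\\
R_{2pa}+R_{1c}+R'_{1c}+R_{2pb}+R'_{2pb}&\le I(Y_2;U_{2pb},U_{1c},X_2|U_{2c})+I(U_{1c};X_2|U_{2c}),\label{re}\\
R_{2pa}+R_{2pb}+R'_{2pb}&\le I(Y_2;U_{2pb},X_2|U_{1c},U_{2c})+I(U_{1c};X_2|U_{2c}),\label{rf}\\
R_{1c}+R'_{1c}+R_{2pb}+R'_{2pb}&\le I(Y_2;U_{2pb},U_{1c}|X_2,U_{2c})+I(U_{1c};X_2|U_{2c}),\label{rg}\\
R_{2pb}+R'_{2pb}&\le I(Y_2;U_{2pb}|U_{1c},X_2,U_{2c}),\label{rh}\\
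R_{2c}+R_{1c}+R'_{1c}+R_{1pb}+R'_{1pb}&\le I(Y_1;U_{1pb},U_{1c},U_{2c}),\label{ri}\\
R_{1c}+R'_{1c}+R_{1pb}+R'_{1pb}&\le I(Y_1;U_{1pb},U_{1c}|U_{2c}),\label{rj}\\
R_{1pb}+R'_{1pb}&\le I(Y_1;U_{1pb}|U_{1c},U_{2c}).\label{rk}
\end{align}
\end{subequations}
The conclusion also holds without \eqref{rg} and \eqref{rh}.
\end{thm}

Abbreviate $(Q,X,U,V,T)=(U_{2c},X_2,U_{1c},U_{1pb},U_{2pb})$ and put
\[
a=I(U;X|Q),\qquad b=I(V;X|Q,U),\qquad c=I(V;T|Q,X,U).
\]
The right sides of \eqref{ra}--\eqref{rc} are $a$, $a+b$ and $a+b+c$. The obstacle to successive encoding is Marton's cost $c$. Whichever of $V$ and $T$ is chosen second pays all of it, whereas \eqref{rc} lets the two share it. The scheme below chooses part of $T$ before $V$ and the rest afterwards.

\smallskip
$\bullet$ {\bf Rates.} Define binning rates $\beta$ and message rates $\rho$, all nonnegative, by
\begin{equation}
\label{eq:rates}
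\begin{gathered}
\beta_U=a,\qquad \beta_T=\min\{c,R'_{2pb}\},\qquad \beta_V=b+c-\beta_T,\\
\rho_Q=R_{2c},\qquad \rho_X=R_{2pa}+R_{2pb},\qquad
\rho_U=\min\{R_1,\,R_{1c}+R'_{1c}-a\},\qquad \rho_V=R_1-\rho_U .
\end{gathered}
\end{equation}
Fix $\delta>0$. The messages are $W_1=(w_U,w_V)$ and $W_2=(w_Q,w_X)$, where $w_A$ takes $\lceil 2^{n(\rho_A-4\delta)}\rceil$ values. For $A\in\{U,V,T\}$ a bin index $k_A$ takes $nM_A$ values, where $M_A=\lceil 2^{n(\beta_A+\delta)}\rceil\ge2$. Write $i=(w_U,k_U)$.

\smallskip
$\bullet$ {\bf Erasure.} Extend $p$ by a variable $S$, obtained by passing $T$ through an independent erasure channel with erasure probability $\beta_T/c$ (zero if $c=0$). Then
\begin{equation}
\label{eq:split}
I(V;T|Q,X,U,S)=\beta_T,\qquad I(V;X,S|Q,U)=\beta_V .
\end{equation}
Indeed, the first quantity is $c$ given an erasure and $0$ otherwise. By the chain rule the two add up to $I(V;X,S,T|Q,U)=b+c$.

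\smallskip
$\bullet$ {\bf Codebook.} For all values of the indices, generate the following words row by row. Each is drawn independently from the pmf shown, given the earlier words with matching indices.
\[
\begin{array}{l|l|l}
\text{word}&\text{drawn from}&\text{target pmf}\\ \hline
Q^n(w_Q)&p(q)&\\
X^n(w_Q,w_X)&p(x|q)&\\
U^n(w_Q,i)&r_U=p(u|q)&\pi_U=p(u|q,x)\\
S^n(w_Q,i,w_X)&p(s|q,x,u)&\\
V^n(w_Q,i,w_V,k_V)&r_V=p(v|q,u)&\pi_V=p(v|q,x,u,s)\\
T^n(w_Q,i,w_X,k_T)&r_T=p(t|q,x,u,s)&\pi_T=p(t|q,x,u,s,v)
\end{array}
\]

$\bullet$ {\bf Tx2 (primary).} It sends $X^n(w_Q,w_X)$.

\smallskip
$\bullet$ {\bf Tx1 (cognitive).} It selects one word from each row, from top to bottom. In rows $Q$, $X$ and $S$ the indices are already determined. In row $A\in\{U,V,T\}$ it scans $k_A=1,2,\dots,nM_A$, accepts the current word $z$ with probability
\[
\min\Bigl\{1,\frac{\pi_A(z)}{M_A\,r_A(z)}\Bigr\},
\]
and stops at the first acceptance. It then sends a word drawn from $p(x_1|q,x,u,v,t)$. If a scan accepts nothing, it sends a fixed word.

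\smallskip
$\bullet$ {\bf Receivers.} A \emph{candidate} is a triple $(w_Q,i,(w_V,k_V))$ for receiver~1, and a triple $(w_Q,i,(w_X,k_T))$ for receiver~2. Receiver $j$ finds a candidate whose words maximize the score $g_j$, where
\[
g_1=p(y_1|q,u,v),\qquad g_2=\frac{p(x|q,u)}{p(x|q)}\,p(y_2|q,u,x,t),
\]
and reads its own message from that candidate.

\smallskip
The Appendix shows that the error probability of this scheme vanishes, which proves Theorem~\ref{thm:main}.

\smallskip
{\it Remark:} The analysis uses a decoding inequality only when the corresponding error can occur. Thus one may also omit \eqref{rd} if $R_{2c}=0$, both \eqref{re} and \eqref{rf} if $R_{2pa}=R_{2pb}=0$, and \eqref{ri}--\eqref{rk} if $R_1=0$. With the last sentence of the theorem, this covers the four special cases listed after \cite[Thm.~1]{RTD09}.

\section{Comparison with existing proofs}

\subsection{Rini et al.'s proof \cite{RTD10}}

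In a joint search, two triples of bin indices may share no codeword, only $U$, $U$ and $V$, $U$ and $T$, or all three. The second moment has a term for each pattern. Joint selection also makes the channel output depend on the unselected words, a difficulty discussed in \cite{LC}. Our encoder has no overlap patterns to analyze. A candidate with a wrong message contains at most one rejected word, and that dependence costs a factor of two. Table~\ref{tab:compare} lists the differences.

Choosing $U$ first is already considered in \cite[Sec.~V-E]{RTD10}, where $V$ and $T$ are still chosen jointly. The erasure \eqref{eq:split} removes this remaining joint search.

\begin{table}[h]
\centering
\caption{The two proofs of Theorem~\ref{thm:main}}
\label{tab:compare}
\begin{tabular}{|lll|}\hline
&Proof in \cite{RTD10}&This proof\\ \hline
Sub-messages&five&four\\
Encoder&joint search over triples&three scans of single lists\\
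Encoding analysis&second moment&geometric series\\
Decoding inequalities&eight&six, by one computation\\
Asymptotic tool&strong typicality&weak law of large numbers\\ \hline
\end{tabular}
\end{table}

\subsection{Yassaee et al.'s technique \cite{YAG}}

This technique selects bin indices jointly, with likelihood weights, and applies Jensen's inequality. We expect it to extend to Theorem~\ref{thm:main}. Its normalizing sum would run over all triples, however, and would have to be divided into the same five overlap patterns. Unlike our argument, it is designed to give good bounds at finite blocklength.

\subsection{Poisson matching \cite{LA,LL}}

Li and Anantharam obtain Marton's region from a generalized Poisson matching lemma and one sub-codebook. Liu and Li select auxiliaries successively, and use a refinement lemma built on Poisson matching for non-unique decoding. Successive selection of the given auxiliaries charges all of $c$ to one codeword. Steps \eqref{eq:rates} and \eqref{eq:split} supply the other divisions of $c$, and after them the elementary Lemma~\ref{lem:scan} is all that we need about sampling.

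\subsection{Runge and Kramer's scheme \cite{RK}}

The closest relative of the erasure step that we know is this broadcast scheme. It shifts the two users' blocks in time, so that each user precodes against the other on part of its block. Our order of encoding likewise varies with the position. The point specific to the present proof is that the split creates no new decoding inequality, even with two common layers. The word $S^n$ has no index of its own. It makes the words in a $T$-bin dependent, but they all carry the same message, so receiver~2 never has to tell them apart.

\section{Conclusion}

The region $\mathcal R_{RTD}$ can be achieved by selecting codewords one at a time. Once $U_{2pb}$ carries no message of its own, any fraction of its symbols can be fixed early without adding an error event. This replaces mutual covering and leaves an analysis based on independent trials and first moments.

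\appendix[Proof of Theorem~\ref{thm:main}]

We first check the rates, then analyze the encoder, and finally the receivers.

\subsection{The new rates satisfy the decoding inequalities}

Let $D_0=\emptyset$, $D_1=Q$ and $D_2=(Q,U)$. For $\ell=0,1,2$ put
\[
I_{1\ell}=I(Y_1;Q,U,V|D_\ell),\qquad I_{2\ell}=I(Y_2;Q,U,X,T|D_\ell)+a .
\]
These are the right sides of \eqref{ri}--\eqref{rk} and of \eqref{rd}--\eqref{rf}, respectively. The three components of a candidate have nominal rates $\rho_Q$, then $\rho_U+\beta_U$, and last $\rho_V+\beta_V$ (for $j=1$) or $\rho_X+\beta_T$ (for $j=2$). Let $L_{j\ell}$ be the sum of the last $3-\ell$ of these. We claim that
\begin{equation}
\label{eq:six}
L_{j\ell}\le I_{j\ell},\qquad\text{except possibly when $(j,\ell)=(1,2)$ and $\rho_V=0$.}
\end{equation}

We have $\beta_U+\beta_V=a+b+c-\beta_T\le R'_{1c}+R'_{1pb}$, by \eqref{rb} if $\beta_T=c$ and by \eqref{rc} otherwise. Together with \eqref{eq:rates} this gives
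\begin{align*}
\rho_U+\beta_U&\le R_{1c}+R'_{1c},\\
\rho_X+\beta_T&\le R_{2pa}+R_{2pb}+R'_{2pb},\\
\rho_U+\beta_U+\rho_V+\beta_V&\le R_{1c}+R'_{1c}+R_{1pb}+R'_{1pb}.
\end{align*}
If $\rho_V>0$, the first line is an equality, and the third then gives $\rho_V+\beta_V\le R_{1pb}+R'_{1pb}$. So in each case claimed, $L_{j\ell}$ is at most the corresponding left side in \eqref{eq:region}. This proves \eqref{eq:six}.

\subsection{Analysis of the encoder}

\begin{lem}
\label{lem:scan}
Let $r,\pi$ be pmfs on a finite set and let $M\ge2$ be an integer. Scan $nM$ independent words of pmf $r$, accept a word $z$ with probability $\alpha(z)=\min\{1,\pi(z)/(Mr(z))\}$, and return the first word accepted.
\begin{enumerate}
\item[(i)] If $\pi(z)\le Mr(z)$, then $z$ is returned with probability at least $(1-e^{-n})\pi(z)$.
\item[(ii)] Given the position and value of the returned word, each rejected word has pmf at most $2r$.
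\end{enumerate}
\end{lem}

\begin{proof}
The trials are independent, and each succeeds with probability $\bar\alpha=\sum_z r(z)\alpha(z)\le1/M\le1/2$. In (i) we have $r(z)\alpha(z)=\pi(z)/M$, so the probability in question is
\[
\sum_{k=0}^{nM-1}(1-\bar\alpha)^k\,\frac{\pi(z)}M\ \ge\ \bigl(1-(1-1/M)^{nM}\bigr)\pi(z)\ \ge\ (1-e^{-n})\pi(z).
\]
In (ii) the pmf is $r(1-\alpha)/(1-\bar\alpha)\le2r$.
\end{proof}

Let $\mathcal G$ be the set of tuples $\omega=(q,x,u,s,v,t,x_1,y_1,y_2)$ with $p(\omega)>0$ for which
\begin{equation}
\label{eq:good}
\frac{\pi_A}{r_A}\le M_A\quad(A=U,V,T),\qquad
\frac{g_j}{p(y_j|d_\ell)}\ge2^{n(I_{j\ell}-\delta)}\quad(j=1,2;\ \ell=0,1,2).
\end{equation}
Here $d_0$ is empty, $d_1=q$ and $d_2=(q,u)$. Under $p$, the logarithm of each ratio is a sum of $n$ i.i.d.\ terms. Their mean is $\beta_A$ in the first group, by \eqref{eq:rates} and \eqref{eq:split}, and $I_{j\ell}$ in the second. Hence $p(\mathcal G)\to1$ by the weak law of large numbers.

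Fix the messages. We may generate each codeword when Tx1 first reads it, and all unread codewords after the transmission. This leaves the joint law unchanged, because Tx1 reads a word only after the words on which it is conditioned. Each scan therefore meets a fresh i.i.d.\ list. By the chain rule, and since $S$ is produced from $T$ alone,
\[
p(\omega)=p(q)\,p(x|q)\,\pi_U(u)\,p(s|q,x,u)\,\pi_V(v)\,\pi_T(t)\,p(x_1|q,x,u,v,t)\,p(y_1,y_2|x_1,x).
\]
For $\omega\in\mathcal G$, Lemma~\ref{lem:scan}(i) shows that each scan supplies at least $1-e^{-n}$ times its factor $\pi_A$. The other steps supply their factors exactly. Summing over $\mathcal G$,
\begin{equation}
\label{eq:enc}
\Pr[\text{all scans succeed and the realized tuple lies in }\mathcal G]\ \ge\ (1-e^{-n})^3\,p(\mathcal G)\ \to\ 1 .
\end{equation}

\subsection{Analysis of the receivers}

Condition on successful scans, on the selected indices $k_U,k_V,k_T$, and on the realized tuple $\omega\in\mathcal G$. Call a candidate of receiver $j$ \emph{wrong} if it gives an incorrect $W_j$. Its \emph{depth} $\ell\in\{0,1,2\}$ is the number of leading components that it shares with the true candidate. Primes mark its words and its score.

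\smallskip
\noindent{\bf The mean score of a wrong candidate.} We show that
\begin{equation}
\label{eq:mean}
\mathbb E[g_j']\le 2\,p(y_j|d_\ell).
\end{equation}
The words $v'$ (for $j=1$) or $x',s',t'$ (for $j=2$) are indexed by an incorrect message, so they were never read. Averaging over them with $(q',u')$ fixed gives $p(y_j|q',u')$:
\begin{align*}
\sum_{v'}p(v'|q',u')\,g_1'&=p(y_1|q',u'),\\
\sum_{x',s',t'}p(x'|q')\,p(s'|q',x',u')\,p(t'|q',x',u',s')\,g_2'
&=\sum_{x',t'}p(x',t'|q',u')\,p(y_2|q',u',x',t')=p(y_2|q',u').
\end{align*}
It remains to average over $(q',u')$. At depth $2$ this pair is $(q,u)$. At depth $0$ it is unread and has pmf $p(q',u')$. At depth $1$ we have $q'=q$, and $u'$ is either unread or was rejected in the first scan. The later scans and the channel depend on that scan only through $k_U$ and $u$, so by Lemma~\ref{lem:scan}(ii) the pmf of $u'$ is at most $2p(u'|q)$. This proves \eqref{eq:mean} at every depth.

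By Markov's inequality, \eqref{eq:mean} and \eqref{eq:good}, a wrong candidate of depth $\ell$ scores at least as much as the true one with probability at most $2\cdot2^{-n(I_{j\ell}-\delta)}$.

\smallskip
\noindent{\bf The number of wrong candidates.} Suppose that receiver $j$ has a wrong candidate of depth $\ell$. Then some message index $w_A$ in the last $3-\ell$ components takes more than one value, so $\rho_A>4\delta$. For $(j,\ell)=(1,2)$ this index is $w_V$, so the exception in \eqref{eq:six} does not arise. The last $3-\ell$ components consist of:

\noindent $\bullet$ the index $w_A$, with at most $2\cdot2^{n(\rho_A-4\delta)}$ values;\\
$\bullet$ at most two other message indices $w_B$, each with at most $2\cdot2^{n\rho_B}$ values;\\
$\bullet$ at most two bin indices $k_B$, each with at most $2n\,2^{n(\beta_B+\delta)}$ values.

\noindent Hence there are at most $32n^2\,2^{n(L_{j\ell}-2\delta)}\le32n^2\,2^{n(I_{j\ell}-2\delta)}$ wrong candidates of depth $\ell$.

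\smallskip
\noindent{\bf The error probability.} A receiver errs only if a wrong candidate scores at least as much as the true one. A union bound over the wrong candidates, for the six pairs $(j,\ell)$, and \eqref{eq:enc} give, for every message pair,
\[
\Pr[\text{error}]\ \le\ 1-(1-e^{-n})^3p(\mathcal G)+384\,n^2\,2^{-n\delta}\ \to\ 0 .
\]
Draw the codebook, and the random choices of Tx1 for every message pair, in advance. Some realization is a deterministic code whose average error obeys the same bound. Its rates are at least $R_1-8\delta$ and $R_2-8\delta$. Since $\delta>0$ was arbitrary, $(R_1,R_2)$ is achievable. Inequalities \eqref{rg} and \eqref{rh} were not used. \hfill$\square$

\end{document}
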